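# Convergence rates of smoothing neural networks for $l_1$–$l_p$ minimization ($1\le p\le 2$) at every noise level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, He, Huang, Huang and Li (2020) introduced a smoothing neural network (SNN) for minimizing $\|x\|_1$ subject to $\|Ax-b\|_p^p\le\epsilon$, $1\le p\le2$. Their main theorem gives convergence under the Slater condition, without a rate. We prove that for all $A$, $b$, $\epsilon\ge0$ and $p\ge1$ the state converges to a single point, which has least $l_1$-norm among the points of least constraint violation. For $1\le p\le2$ we obtain rates without any uniqueness, rank or restricted isometry assumption. Convergence is always exponential for $p=1$. Under the Slater condition it is exponential for $p=2$. For $1<p<2$ it is then exponential for all but finitely many $\epsilon$ and always $O(t^{-1/(2-p)})$, an exponent that cannot be improved. If the Slater condition fails, $1<p\le2$ and the solution is nonzero, we find the exact polynomial order of every trajectory. Finally, for $1\le p\le2$, a modified network with a growing penalty gain converges exponentially for every $\epsilon\ge0$. After the data are normalized, its rate depends only on $A$ and $p$.

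**Keywords:** Neural network; $l_1$-norm minimization; $l_p$-norm; Smoothing approximation; Convergence rate

## 1. Introduction

Compressed sensing seeks a sparse signal $x\in\mathbb R^n$ from noisy measurements $b\approx Ax$, where $A\in\mathbb R^{m\times n}$ (Candès, Romberg, & Tao, 2006). For impulsive noise, Wen et al. (2017) measured the residual in an $l_p$-norm. This leads to the problem

$$\min\ f(x)=\|x\|_1\quad\text{s.t.}\quad g(x)=h(x)-\epsilon\le0,\qquad h(x)=\|Ax-b\|_p^p, \tag{1}$$

where $\epsilon\ge0$. Put $\epsilon_0=\min h$. The Slater condition means $\epsilon>\epsilon_0$. Noise-free basis pursuit has $\epsilon=\epsilon_0=0$, and (1) is infeasible if $\epsilon<\epsilon_0$. We write $X^*$ for the solution set of (1) with $\epsilon$ replaced by $\bar\epsilon=\max\{\epsilon,\epsilon_0\}$, and $f^*$ for its optimal value.

Neural networks solve such problems by a differential equation that an analog circuit can realize. Bian and Chen (2012) treated nonsmooth terms by a vanishing smoothing parameter. Zhao et al. (2020) combined this technique with a multiplier equation to obtain an SNN for (1). Their Theorem 3 gives stability and convergence for $1\le p\le2$ and $\epsilon>\epsilon_0$, with no rate.

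Rates are known for several related systems. Tang, Qu, and Li (2020) proved semi-global exponential stability of augmented primal-dual dynamics for smooth, strongly convex objectives. Ozaslan, Patrinos, and Jovanović (2024) removed strong convexity for a proximal flow whose nonsmooth terms are polyhedral or of group-lasso type. That class includes the feasible polyhedral instances of (1), but not a curved $l_p$-ball. Wu et al. (2026) constructed a fixed-time-stable system for the Lasso. He (2026) obtained $o(t^{-2})$ residuals for an inertial system with nonlinear constraints, assuming smooth data and the Slater condition.

For problems that may be infeasible, Andrews, Carpentier, and Taylor (2025) showed that the augmented Lagrangian method approaches the closest feasible problem. That method solves an inner minimization at each step. Attouch and Czarnecki (2010) proved convergence of penalized gradient flows under an integrability condition, which fails here (Remark 1). None of these results gives a rate for the SNN.

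This paper makes four contributions.

(1) The SNN converges to a point of $X^*$ for all data, all initial points and all $p\ge1$ (Theorem 2).

(2) For $1\le p\le2$, we give rates under the Slater condition (Theorem 3). Exponential convergence can fail for $1<p<2$, and our polynomial bound is attained (Example 1).

(3) Without the Slater condition, for $1<p\le2$ and $f^*>0$, we find the exact order of the error and the leading constant of the objective error (Theorem 4).

(4) For $1\le p\le2$, a modified network converges exponentially with constants independent of $\epsilon$, even when (1) has no multiplier or no feasible point (Theorem 5).

For the original SNN and $f^*>0$, the distance from $x(t)$ to its limit behaves as follows.

| | $p=1$ | $1<p<2$ | $p=2$ |
|---|---|---|---|
| $\epsilon>\epsilon_0$ | exponential | $O(t^{-1/(2-p)})$; exponential for all but finitely many $\epsilon$ | exponential |
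| $\epsilon=\epsilon_0$ | exponential | $\asymp t^{-1/3}$ or $\asymp t^{-1/(2p-1)}$ | $\asymp t^{-1/3}$ |
| $\epsilon<\epsilon_0$ | exponential | $\asymp t^{-1}$ or $\asymp t^{-1/(p-1)}$ | $\asymp t^{-1}$ |

Section 2 recalls the smoothing approximation and the standard tools. Section 3 studies problem (1). Section 4 contains the theorems, and Section 5 gives examples. Section 6 comments on implementation, and Section 7 concludes.

**Notations.** $\|\cdot\|$ is the Euclidean norm, $[s]^+=\max\{s,0\}$, and $d(x)=\operatorname{dist}(x,X^*)$. For $z=(x,\lambda)$ we put $|z|^2=\frac12\|x\|^2+\lambda^2$. The exponent $p$ is finite, and $q=p/(p-1)$ if $p>1$. We write $u\sim v$ if $u/v\to1$, and $u\asymp v$ if $u/v$ eventually lies between two positive constants. Exponential convergence means an error $O(e^{-\gamma t})$ for some $\gamma>0$. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they may depend on the data and the initial point.

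## 2. Smoothing approximation and preliminaries

As in Chen (2012) and Zhao et al. (2020), for $\mu>0$ let

$$\theta(s,\mu)=\begin{cases}|s|,&|s|>\mu,\\ \dfrac{s^2}{2\mu}+\dfrac\mu2,&|s|\le\mu.\end{cases} \tag{2}$$

Put $\hat f(x,\mu)=\sum_i\theta(x_i,\mu)$, $\hat h(x,\mu)=\sum_j\theta((Ax-b)_j,\mu)^p$ and $\hat g=\hat h-\epsilon$. These functions are convex in $x$. Their gradients, always taken in $x$, are locally Lipschitz on $\mathbb R^n\times(0,\infty)$. Moreover,

$$0\le\hat f-f\le n\mu/2,\qquad 0\le\hat h-h\le m\mu^p. \tag{3}$$

If $p>1$, then $\nabla\hat h(x,\mu)\to\nabla h(a)$ as $(x,\mu)\to(a,0)$. If $1<p\le2$, then $|s|^p$ is strongly convex on bounded intervals and has a $(p-1)$-Hölder derivative. Hence, for $x,x',b$ in a bounded set,

$$\begin{aligned}h(x')&\ge h(x)+\langle\nabla h(x),x'-x\rangle+c\|A(x'-x)\|^2,\\ \|\nabla h(x')-\nabla h(x)\|&\le C\|x'-x\|^{p-1}.\end{aligned} \tag{4}$$

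We use the following published results.

**(F1)** (Hoffman, 1952.) For every matrix $B$ there is $H$ such that $\operatorname{dist}(x,\{u:Bu\le e\})\le H\|[Bx-e]^+\|_\infty$ for all $x$ and all $e$ for which the set is nonempty.

**(F2)** (Brézis, 1973, Theorem 3.1.) Let $M$ be maximal monotone on a Euclidean space, with full domain. Then $\dot z\in-M(z)$ has a unique Lipschitz solution from each initial point. Distances between solutions are nonincreasing. The right derivative exists at every $t$, belongs to $-M(z(t))$, and has nonincreasing norm.

**(F3)** (Robinson, 1981.) Suppose the graph of $M$ is a finite union of convex polyhedra and $M^{-1}(0)\ne\emptyset$. Then there are $C,v_0>0$ such that $\operatorname{dist}(z,M^{-1}(0))\le C|\xi|$ whenever $\xi\in M(z)$ and $|\xi|\le v_0$.

**(F4)** (Wilkie, 1996; van den Dries, 1998, Chapter 7.) A function on an interval that is first-order definable in the real field with exponentiation is $C^2$ outside a finite set.

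The next lemma is a form of the conformal decomposition of Rockafellar (1969).

**Lemma 1.** *Let $B$ have $N$ columns. There is a finite set $\Xi$ of unit vectors such that every $u\ne0$ is a sum of at most $N$ terms $s_k\xi_k$, where $s_k>0$, $\xi_k\in\Xi$, and all $(\xi_k,B\xi_k)$ lie in one closed orthant.*

*In such a sum, $s_k\xi_k$ lies coordinatewise between $0$ and $u$, and $\|u-s\xi_k\|<\|u\|$ for $0<s\le s_k$. If $\Phi(x)$ is a sum of convex functions of single coordinates of $(x,Bx)$, then for every $a$,*

$$\Phi(a+s_k\xi_k)+\Phi(a+u-s_k\xi_k)\le\Phi(a)+\Phi(a+u). \tag{5}$$

**Proof.** For each closed orthant $O$, the cone $\{u:(u,Bu)\in O\}$ is finitely generated. Collect unit generators of these cones and apply Carathéodory's theorem. The next two claims follow from the agreement of signs. Finally, a convex function $\varphi$ on $\mathbb R$ satisfies $\varphi(a+s)+\varphi(a+s')\le\varphi(a)+\varphi(a+s+s')$ whenever $ss'\ge0$. Summing over coordinates gives (5). □

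## 3. Properties of the $l_1$–$l_p$ problem

For $s\ge\epsilon_0$, $\tau\ge0$ and $\omega>0$, define

$$V(s)=\min\{f:h\le s\},\qquad S(\tau)=\operatorname{argmin}\{h:f\le\tau\},$$
$$F_\omega=f+\omega(h-\epsilon_0),\qquad X_\omega=\operatorname{argmin}F_\omega .$$

The function $V$ is convex, so it is locally Lipschitz on $(\epsilon_0,\infty)$. If $f^*>0$, then $h=\bar\epsilon$ on $X^*$, since otherwise a solution could be scaled down. If $f^*=0$, then $X^*=\{0\}$. In both cases $X^*=S(f^*)$.

Let $p>1$. By strict convexity, $Ax$ is constant on each $S(\tau)$ and each $X_\omega$. Hence $h$ and $f$ are constant on $X_\omega$. For $a\in X_\omega$ the definitions give

$$X_\omega=S(f(a)),\qquad f(a)=V(h(a)),\qquad h(a)\in\operatorname{argmin}_s\{V(s)+\omega s\}. \tag{6}$$

Still for $p>1$, fix $x^*\in X^*$. Then $X^*$ is the set of minimizers of $f$ on $\{x:Ax=Ax^*\}$. By linear programming duality, the polyhedron

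$$Y=\{y:\|A^Ty\|_\infty\le1,\ \langle y,Ax^*\rangle=f^*\}$$

is nonempty, and $A^Ty\in\partial f(a)$ for all $y\in Y$ and $a\in X^*$. By (F1), with $c$ depending only on $A$,

$$f(x)-f^*\ge c\,d(x)\qquad\text{whenever }Ax=Ax^*. \tag{7}$$

The next two lemmas use the exchange argument behind proximity theorems in separable convex optimization (Hochbaum & Shanthikumar, 1990). For fixed data, estimates like Lemma 3(1) belong to the error bound theory of Luo and Tseng (1992). We need constants that are uniform in $\omega$ and $\epsilon$.

**Lemma 2.** *There is $\kappa$, depending only on $A$, such that $\operatorname{dist}(x,S(\tau'))\le\kappa|\tau-\tau'|$ for all $\tau,\tau'\ge0$ and $x\in S(\tau)$.*

**Proof.** The map $u=(u^+,u^-)\mapsto u^+-u^-$ sends the simplex $\{u\in\mathbb R_+^{2n}:\mathbf 1^Tu=\tau\}$ onto $\{f\le\tau\}$. Let $U(\tau)$ be the set of minimizers of $\Phi(u)=h(u^+-u^-)$ on this simplex. Its image is $S(\tau)$.

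Take $u\in U(\tau)$ and its nearest point $u'\in U(\tau')$. Decompose $u-u'=\sum s_k\xi_k$ by Lemma 1, where $B$ consists of $[A,-A]$ and the row $\mathbf 1^T$.

Suppose $\mathbf 1^T\xi_k=0$. Then $u'+s_k\xi_k$ and $u-s_k\xi_k$ lie in the simplices for $\tau'$ and $\tau$, respectively. By (5), both are minimizers. The first is closer to $u$ than $u'$ is, a contradiction.

Thus the numbers $\mathbf 1^T\xi_k$ are nonzero. They have one sign and belong to a finite set. Therefore $\|u-u'\|\le\sum s_k\le C|\mathbf 1^T(u-u')|=C|\tau-\tau'|$. □

**Lemma 3.** *Let $\phi(x)=[h(x)-\bar\epsilon]^+$. The following hold for $\|b\|,\|x\|\le R$, with constants depending only on $A,p,R$.*

*(1) If $1<p\le2$, then $F_\omega(x)-\min F_\omega\ge c\min\{1,\omega\}\operatorname{dist}(x,X_\omega)^2$.*

*(2) If $p=1$, then $f(x)-f^*+C\phi(x)\ge c\,d(x)$. This part holds for all $b$ and $x$.*

*(3) If $1\le p\le2$, then $f(x)-f^*+C\sqrt{\phi(x)}\ge c\,d(x)^2$.*

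**Proof.** A minimizer $\bar x$ of $h$ in $\operatorname{range}A^T$ satisfies $\|A\bar x\|_p\le2\|b\|_p$, so $\|\bar x\|\le C$. Since $f\le f(\bar x)$ on $X^*$ and on $X_\omega$, these sets are uniformly bounded.

(1) Let $a\ne x$ be the point of $X_\omega$ nearest to $x$. Decompose $x-a$ by Lemma 1 with $B=A$, and let $s\xi$ be the longest term. Then $\|x-a\|/n\le s\le\|x-a\|\le C$. By (5) and the minimality of $a$, we have $F_\omega(x)\ge F_\omega(a+s\xi)$.

If $A\xi\ne0$, then (4) and the finiteness of $\Xi$ give $F_\omega(a+s\xi)-F_\omega(a)\ge c\omega s^2$.

If $A\xi=0$, then $F_\omega(a+s'\xi)-F_\omega(a)\ge s'f'(a;\xi)$ for $s'>0$, with equality for small $s'$. The directional derivative $f'(a;\xi)$ is positive, since otherwise $a+s'\xi$ would be a minimizer closer to $x$. It takes finitely many values on $\mathbb R^n\times\Xi$. Hence $F_\omega(a+s\xi)-F_\omega(a)\ge cs\ge c's^2$.

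(2) Write both $l_1$-norms as maxima over sign vectors. By (F1), $d(x)\le H([f(x)-f^*]^++\phi(x))$ and $\operatorname{dist}(x,\{h\le\bar\epsilon\})\le H\phi(x)$. The second bound gives $[f^*-f(x)]^+\le\sqrt nH\phi(x)$. Combining it with the first proves the claim.

(3) For $p=1$ this follows from (2). Let $p>1$, and suppose first that $\phi(x)=0$. If $f^*=0$, use $f(x)\ge d(x)$. If $\bar\epsilon=\epsilon_0$, use (7). Otherwise the Slater condition gives a multiplier $\ell$, and $x^*\ne0$ forces $\ell\|\nabla h(x^*)\|_\infty=1$. Thus $\ell\ge c$ and $X_\ell=X^*$. Since $f(x)-f^*\ge F_\ell(x)-\min F_\ell$, part (1) applies.

Now let $\phi(x)>0$, and let $x'$ be the projection of $x$ onto $\operatorname{argmin}h=\bar x+\ker A$. By (4), $h(x)-\epsilon_0\ge c\|x-x'\|^2$. By convexity, the point

$$x''=x+\frac{\phi(x)}{h(x)-\epsilon_0}(x'-x)$$

satisfies $\phi(x'')=0$. Also $\|x''-x\|\le C\sqrt{\phi(x)}$. Apply the previous case to $x''$, with a larger $R$, and use the Lipschitz continuity of $f$ and $d^2$ on bounded sets. □

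The next lemma shows that a trajectory which stays near $X^*$ cannot drift far along it. Its Lyapunov function, a maximum over subspaces, is adapted from the theory of polyhedral stop operators and Skorokhod maps (Dupuis & Ishii, 1991; Krejčí, 1999; Krejčí & Vladimirov, 2001).

**Lemma 4.** *Let $p>1$. Let $x(t)$ be a $C^1$ curve such that, for all $t\ge s$,*

$$\dot x+2\nabla\hat f(x,\mu(t))\in\operatorname{range}A^T,\qquad d(x(t))\le\delta,\qquad0<\mu(t)\le\delta .$$

*Then $\|x(t)-x(s)\|\le C\delta$ for $t\ge s$, where $C$ depends only on $A$.*

**Proof.** Write $P_W$ for the orthogonal projection onto $W$, and put $N=\ker A$. Let $a\in X^*$ be nearest to $x(s)$, and fix $y\in Y$. Set $k=P_N(x-a)$ and $\zeta=\nabla\hat f-A^Ty$. Then $\dot k=-2P_N\zeta$. Since $X^*\subset a+N$, we have $\|x-a-k\|\le\delta$.

If $|x_i|>\delta$, the point of $X^*$ nearest to $x$ has the same sign as $x$ in coordinate $i$, and so $\zeta_i=0$. Also $\zeta_ia_i\le0$, because $\|\nabla\hat f\|_\infty\le1$ and $(A^Ty)_ia_i=|a_i|$. It follows that

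$$\operatorname{sign}(\zeta_i)\,k_i\ge-2\delta\qquad\text{whenever }\zeta_i\ne0 .$$

Consider the subspaces $W=\{u\in N:u_i=0\text{ for }i\in I\}$, where $I\subset\{1,\dots,n\}$. Put $j(W)=\dim N-\dim W$. Let $\alpha>0$ be a lower bound for the nonzero numbers $\|P_W\mathbf e_i\|$, where $\mathbf e_i$ are the coordinate vectors. Define $c_0=0$, $c_{j+1}=c_j+\alpha^{-2}(3+\sqrt{c_j})^2$, and

$$\Psi(t)=\max_W\big\{\|P_Wk(t)\|^2+c_{j(W)}\delta^2\big\}.$$

Let $W$ attain the maximum at time $t$, and put $j=j(W)$ and $k'=P_Wk$. Comparison with $N$ gives $\|k-k'\|\le\sqrt{c_j}\,\delta$.

Take $i$ with $\zeta_i\ne0$. If $P_W\mathbf e_i=0$, then $k_i'=0$. Otherwise, comparison with $W\cap\{u_i=0\}$ gives $(k_i')^2/\|P_W\mathbf e_i\|^2\ge(c_{j+1}-c_j)\delta^2$. Thus $|k_i'|\ge(3+\sqrt{c_j})\delta$, while $\operatorname{sign}(\zeta_i)k_i'\ge-(2+\sqrt{c_j})\delta$. In both cases $\zeta_ik_i'\ge0$.

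Hence $\frac d{dt}\|P_Wk\|^2=-4\langle k',\zeta\rangle\le0$ for every maximizing $W$, and $\Psi$ is nonincreasing. Therefore $\|k(t)\|^2\le\Psi(s)\le(1+c_n)\delta^2$, and $\|x(t)-x(s)\|\le\|k(t)\|+2\delta$. □

**Lemma 5.** *Suppose a $C^1$ curve satisfies $\frac d{dt}\|x-a\|^2\le-c\,d(x)^2+Ce^{-t/2}$ for all $a\in X^*$ and $t\ge t_0$. Then $\|x(t)-x_\infty\|\le C'e^{-\gamma t}$ for some $x_\infty\in X^*$ and all $t\ge t_0$. Here $\gamma=\frac12\min\{c,\frac14\}$, and $C'$ depends only on $C$, $t_0$ and an upper bound for $d(x(t_0))$.*

**Proof.** Taking $a$ nearest to $x(t)$ gives the same inequality for $\frac d{dt}d(x)^2$. Thus $d(x(t))=O(e^{-\gamma t})$. Taking $a$ nearest to $x(s)$ gives $\|x(t)-a\|^2\le d(x(s))^2+2Ce^{-s/2}$ for $t\ge s$. So $\sup_{t\ge s}\|x(t)-x(s)\|=O(e^{-\gamma s})$. □

## 4. Smoothing neural network

Fix $\mu_0>0$. The SNN of Zhao et al. (2020, Eq. (12)) is

$$\begin{cases}\dot x=-2\nabla\hat f(x,\mu)-2w\nabla\hat g(x,\mu),\\ \dot\lambda=w-\lambda,\end{cases}\qquad w=[\lambda+\hat g(x,\mu)]^+,\quad\mu=\mu_0e^{-2t}. \tag{8}$$

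We write $z=(x,\lambda)$ and $\eta=n\mu/2+m\mu^pw$.

**Theorem 1.** *Let $p\ge1$. From every initial point, (8) has a unique solution on $[0,\infty)$, and $\eta(t)\le Ce^{-t}$. For all $a\in\mathbb R^n$ and $\ell\ge0$,*

$$\tfrac14\tfrac d{dt}\|x-a\|^2\le f(a)-f(x)+w\big(h(a)-\hat h(x,\mu)\big)+\eta, \tag{9}$$

$$\tfrac12\tfrac d{dt}|z-(a,\ell)|^2\le f(a)+wg(a)-f(x)-\ell g(x)-\dot\lambda^2+\eta. \tag{10}$$

**Proof.** The vector field is locally Lipschitz, so there is a unique maximal solution. The left side of (9) equals $\langle a-x,\nabla\hat f+w\nabla\hat h\rangle$. Convexity and (3) give (9).

Next, $\dot\lambda=\max\{\hat g,-\lambda\}\ge g(x)$ and $w\dot\lambda=w\hat g$. Hence

$$(\lambda-\ell)\dot\lambda=(w-\ell)\dot\lambda-\dot\lambda^2\le w\hat g-\ell g(x)-\dot\lambda^2 .$$

Adding this to (9) gives (10).

For $(a,\ell)=(0,0)$, the right side of (10) is at most $C(1+w)-\dot\lambda^2\le C'(1+|\lambda|)$. So $|z(t)|\le C(1+t)$, and the solution is global. Then $w$ grows at most polynomially, which gives the bound on $\eta$. □

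Let $Z$ be the set of Karush–Kuhn–Tucker pairs $(a,\ell)$ of (1). Thus $\ell\ge0$, $g(a)\le0$, $\ell g(a)=0$, and $a$ minimizes $f+\ell g$. If $Z$ is nonempty, it is the product of $X^*$ and a closed interval. It is nonempty under the Slater condition. By Lemma 3(2), it is also nonempty when $p=1$ and $\epsilon=\epsilon_0$.

We compare (8) with the system obtained for $\mu=0$. The function

$$L(x,\lambda)=f(x)+\tfrac12\big([\lambda+g(x)]^+\big)^2-\tfrac12\lambda^2=\max_{w\ge0}\big\{f(x)+wg(x)-\tfrac12(w-\lambda)^2\big\} \tag{11}$$

is finite, convex in $x$ and concave in $\lambda$. Hence $M=2\partial_xL\times\{-\partial_\lambda L\}$ is maximal monotone for the norm $|\cdot|$ (Rockafellar, 1970, Corollary 37.5.2). Its zero set is $Z$. The *limit flow* $\dot z\in-M(z)$ reads

$$\dot x\in-2\partial f(x)-2w\,\partial h(x),\qquad\dot\lambda=w-\lambda,\qquad w=[\lambda+g(x)]^+. \tag{12}$$

Its solutions satisfy (10) almost everywhere with $\eta=0$, by the same proof. For such a solution, let $\rho(t)$ be its distance to $Z$ and $v(t)$ the norm of its right derivative, both in $|\cdot|$. By (F2), $\rho$ and $v$ are nonincreasing.

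**Lemma 6.** *Suppose $Z\ne\emptyset$.*

*(1) Every solution of (12) converges to a point of $Z$, and $v(s+1+T)^2\le2\rho(s)^2/T$ for $s\ge0$ and $T>0$.*

*(2) Let $z$ solve (8), and let $\tilde z$ solve (12) with $\tilde z(s)=z(s)$. Then $z$ is bounded, and $|z(t)-\tilde z(t)|\le Ce^{-s}$ for $t\ge s$, with $C$ independent of $s$.*

**Proof.** (1) Let $(a,\ell)\in Z$ be nearest to $z(s)$, and put $D=\rho(s)^2/2$. By (10), $\int_s^\infty\dot\lambda^2\le D$. Taking $w=\ell$ in (11) gives $L(z(t))\ge f^*-D$ for $t\ge s$.

Convexity gives $\frac14\frac d{dt}\|x-a\|^2\le L(a,\lambda)-L(z)\le f^*-L(z)$. After integration, we find $s'\in[s,s+1]$ with $L(z(s'))\le f^*+D$.

The chain rule for the convex function $L+\lambda^2/2$ gives, almost everywhere,

$$\tfrac d{dt}L(z)=-\tfrac12\|\dot x\|^2+\dot\lambda^2=2\dot\lambda^2-v^2 .$$

Thus $\int_{s'}^\infty v^2\le4D$. The estimate follows because $v$ is nonincreasing.

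The solution is bounded, $v\to0$, and $M$ has closed graph. So it has a cluster point in $Z$. Its distance to that point is nonincreasing, and hence tends to zero.

(2) By (10), $z$ is bounded. Therefore $\tilde z$ is bounded uniformly in $s$. Define $\hat L$ by (11) with $\hat f,\hat g$ in place of $f,g$. Then $0\le\hat L-L\le C\mu$ on bounded sets. Convexity in $x$ and concavity in $\lambda$ give

$$\tfrac12\tfrac d{dt}|z-\tilde z|^2\le\hat L(\tilde x,\lambda)-\hat L(x,\tilde\lambda)+L(x,\tilde\lambda)-L(\tilde x,\lambda)\le C\mu .$$

Integrate from $s$ to $t$. □

**Theorem 2.** *Let $p\ge1$, and let $A$, $b$, $\epsilon\ge0$ and the initial point be arbitrary. Then the solution of (8) satisfies $x(t)\to x_\infty$ for some $x_\infty\in X^*$. If $Z\ne\emptyset$, then $z(t)\to z_\infty\in Z$, and $|z(t)-z^*|^2\le|z(s)-z^*|^2+C\mu(s)$ for all $z^*\in Z$ and $t\ge s$.*

**Proof.** Let $Z\ne\emptyset$. By Lemma 6, for each $s$ there is $z_s\in Z$ with $\limsup_{t\to\infty}|z(t)-z_s|\le Ce^{-s}$. Hence $z(t)$ converges to a point of $Z$. Since $w$ is bounded, $\eta\le C\mu$, and integrating (10) gives the stability estimate.

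It remains to consider $\epsilon\le\epsilon_0$. Then $\dot\lambda\ge h(x)-\epsilon\ge0$ and $w\ge\lambda$. For $a\in X^*$, (9) gives

$$\tfrac14\tfrac d{dt}\|x-a\|^2\le f^*-f(x)-w\big(h(x)-\epsilon_0\big)+\eta. \tag{13}$$

The right side is negative for large $\|x\|$, so $x$ is bounded.

If $f^*=0$, Lemma 5 applies to (13). If $p=1$ and $\epsilon<\epsilon_0$, then $w\to\infty$, and Lemma 5 applies by Lemma 3(2). In these two cases convergence is exponential. If $p=1$ and $\epsilon=\epsilon_0$, then $Z\ne\emptyset$.

Finally, let $p>1$ and $f^*>0$. Put

$$\chi(\omega)=f^*-\min F_\omega .$$

Since $\nabla h(x^*)=0$ and $0\notin\partial f(x^*)$, the point $x^*$ does not minimize $F_\omega$. So $\chi(\omega)>0$.

By (7), $f-f^*\ge c\,d$ on $\{h=\epsilon_0\}$. By compactness, for each $\delta>0$ there is $C_\delta$ such that, on a closed ball containing the trajectory,

$$f(x)-f^*+C_\delta\big(h(x)-\epsilon_0\big)\ge c\,d(x)-\delta. \tag{14}$$

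Suppose $\lambda$ is bounded. Then $w\le\bar w$ for some $\bar w>0$, and $\int_0^\infty(h(x)-\epsilon_0)\,dt<\infty$. Use (9) with $a\in X_{\bar w}$ and (14) with $\delta=\chi(\bar w)/2$. This gives

$$\tfrac14\tfrac d{dt}\|x-a\|^2\le F_{\bar w}(a)-f(x)+\eta\le-\tfrac12\chi(\bar w)+C_\delta\big(h(x)-\epsilon_0\big)+\eta .$$

The integral of the right side tends to $-\infty$, which is impossible. Thus $\lambda\to\infty$, and so $w\to\infty$.

Now (13) and (14) give $\frac14\frac d{dt}d(x)^2\le-c\,d(x)+2\delta$ for all large $t$. Since $\delta$ is arbitrary, $d(x(t))\to0$. By Lemma 4, $x(t)$ converges. □

We turn to rates. For $p>1$, the residual $r=Ax^*-b$ does not depend on the choice of $x^*\in X^*$.

**Theorem 3.** *The following hold for every solution of (8).*

*(1) If $p=1$, then $x(t)$ converges exponentially for every $\epsilon\ge0$.*

*(2) Let $1<p\le2$ and $\epsilon>\epsilon_0$. Then $x(t)$ converges exponentially if $p=2$, or if $r$ has no zero entry, or if $\epsilon$ lies outside a finite set determined by $A,b,p$.*

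*(3) If $1<p<2$ and $\epsilon>\epsilon_0$, then $\|x(t)-x_\infty\|=O(t^{-1/(2-p)})$.*

**Proof.** The case $p=1$, $\epsilon<\epsilon_0$ was settled in the proof of Theorem 2. In all other cases $z(t)\to z_\infty=(x_\infty,\lambda_\infty)\in Z$.

*Step 1: a criterion for exponential convergence.* Let $U$ be a closed $|\cdot|$-ball centered at $z_\infty$. It is invariant under (12). By Lemma 6(1), $v(t)\to0$ uniformly over solutions starting in $U$.

Suppose these solutions satisfy $\rho\le Cv$ whenever $v$ is small. By Lemma 6(1), there is $T$ such that $v(t+1+T)\le v(t)/2$ for all large $t$. Thus $\rho(t)\le Ce^{-\gamma t}$, uniformly on $U$. Each such solution is within $2\rho(t)$ of its limit. Lemma 6(2), applied at the times $2s$ and $\infty$, then gives $|z(2s)-z_\infty|\le C(e^{-s}+e^{-\gamma s})$ for the solution of (8).

For $p=1$, the function $L+\lambda^2/2$ is convex and piecewise linear-quadratic. So the graph of $M$ is a finite union of polyhedra (Rockafellar & Wets, 1998, Proposition 12.30). Now (F3) gives $\rho\le Cv$ and proves (1).

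*Step 2: error bounds.* Let $1<p\le2$. Optimality gives $\lambda_\infty\|\nabla h(x_\infty)\|_\infty\le1$.

If this inequality is strict, then $X^*=\{0\}$, and $w\|\nabla\hat h\|_\infty\le1-c$ for large $t$. Since $\langle x,\nabla\hat f\rangle\ge f(x)-n\mu/2$, we get $\frac14\frac d{dt}\|x\|^2\le-c\|x\|_1+n\mu/2$. Lemma 5 gives exponential convergence.

So assume $\lambda_\infty\|\nabla h(x_\infty)\|_\infty=1$. Then $\lambda_\infty>0$ and $h=\epsilon$ on $X^*$. Choose $U$ so small that $w=\lambda+g(x)\in[\lambda_\infty/2,2\lambda_\infty]$ on $U$.

Until the last paragraph of the proof, $z$ denotes a solution of (12) starting in $U$. We take $t\ge t_0$, where $t_0$ is so large that $v$ is as small as needed. All constants, including $t_0$, are uniform on $U$.

We have $|g(x)|=|\dot\lambda|\le v$, and $F_w$ has a subgradient at $x$ of norm at most $v$. Let $a\in X_w$ be nearest to $x$. Lemma 3(1) gives $c\|x-a\|^2\le v\|x-a\|$, so $\|x-a\|\le Cv$. Hence $|h(a)-\epsilon|\le Cv$. Since $V$ is Lipschitz near $\epsilon$, (6) gives $|f(a)-f^*|\le Cv$. By Lemma 2, there is $a^*\in X^*$ with $\|a-a^*\|\le Cv$.

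If $a=0$, then $f^*\le Cv$, which forces $f^*=0$ for small $v$. In this case $(0,w)\in Z$, and $\rho\le Cv$.

If $a\ne0$, then $w\|\nabla h(a)\|_\infty=1=\lambda_\infty\|\nabla h(a^*)\|_\infty$. Therefore

$$\rho\le Cv+|w-\lambda_\infty|,\qquad|w-\lambda_\infty|\le C\|\nabla h(a)-\nabla h(a^*)\| .$$

In both cases, (4) gives

$$d(x)\le Cv,\qquad\rho\le Cv^{p-1}. \tag{15}$$

If $p=2$ or $r$ has no zero entry, then $\nabla h$ is Lipschitz near $X^*$, so $\rho\le Cv$. The same bound holds if $V$ is $C^2$ near $\epsilon$, because (6) gives $w=-V'(h(a))$ and $\lambda_\infty=-V'(\epsilon)$. The function $V$ is definable in the real field with exponentiation. By (F4), it is $C^2$ outside a finite set. Step 1 now proves (2).

*Step 3: the primal velocity.* We claim that

$$\int_t^\infty\|\dot x\|^2\le Cv(t)^2. \tag{16}$$

Let $z_1,z_2\in U$ and $\xi\in\partial_xL(z_1)$. In (11) for $L(x_2,\lambda_1)$, insert the value $w$ that is optimal at $z_1$. Then (4) gives

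$$L(x_2,\lambda_1)\ge L(z_1)+\langle\xi,x_2-x_1\rangle+c\|A(x_2-x_1)\|^2 .$$

So two solutions in $U$ satisfy $\frac d{dt}|z_1-z_2|^2\le-c\|A(x_1-x_2)\|^2$. Apply this to $z(\cdot+\sigma)$ and $z$, integrate, divide by $\sigma^2$ and let $\sigma\downarrow0$. Fatou's lemma gives $\int_t^\infty\|A\dot x\|^2\le Cv(t)^2$.

Let $\Omega$ be the support of $x(t)$, and $A_\Omega$ the corresponding column submatrix. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. So, for almost every $t$, $\dot x$ vanishes outside $\Omega$, and

$$\dot x_\Omega\in-2\operatorname{sign}(x_\Omega)+\operatorname{range}A_\Omega^T .$$

There are finitely many supports and sign vectors. Once $v$ is small, we must therefore have $\operatorname{sign}(x_\Omega)\in\operatorname{range}A_\Omega^T$. Then $\dot x_\Omega\in\operatorname{range}A_\Omega^T$, which gives $\|\dot x\|\le C\|A\dot x\|$. This proves (16).

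*Step 4: the polynomial rate.* Let $1<p<2$, fix a positive integer $k$, and let $t\ge\max\{t_0,2k\}$. Split $[t,2t]$ into $k$ equal intervals. By (16), one of them, $I$, satisfies $\int_I\|\dot x\|^2\le Cv(t)^2/k$.

The function $\lambda$ is $C^1$, and any two of its values on $[t,\infty)$ differ by at most $2\rho(t)$. By the mean value theorem, the first half of $I$ contains a point $s$ with $|\dot\lambda(s)|\le4k\rho(t)/t$. Note that $[s,s+1]\subset I$. Since $\dot\lambda=g(x)$ and $g$ is locally Lipschitz,

$$|\dot\lambda|\le4k\rho(t)/t+Cv(t)/\sqrt k\qquad\text{on }[s,s+1].$$

Now $v(2t)^2\le\int_s^{s+1}v^2$. With (15), this gives

$$v(2t)\le\frac{Ck}{t}\,v(t)^{p-1}+\frac C{\sqrt k}\,v(t),$$

where $C$ does not depend on $k$.

Put $u(t)=t^{1/(2-p)}v(t)$. For a large fixed $k$, the last inequality becomes $u(2t)\le C'u(t)^{p-1}+u(t)/2$. Since $p-1<1$, every sufficiently large upper bound for $u(t)$ also bounds $u(2t)$. Thus $u$ is bounded, and (15) gives $d(x(t))\le Ct^{-1/(2-p)}$, uniformly on $U$.

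By Lemma 6(2), the solution of (8) satisfies $d(x(2s))\le Cs^{-1/(2-p)}+Ce^{-s}$ for large $s$. Lemma 4 turns this into (3). □

Next let $1<p\le2$, $\epsilon\le\epsilon_0$ and $f^*>0$. The excluded case $f^*=0$ is exponential, by the proof of Theorem 2. Let $J=\{j:r_j\ne0\}$ if $p<2$, and $J=\{1,\dots,m\}$ if $p=2$. Put $Y_0=\{y\in Y:y_J=0\}$, and define

$$(\nu,K)=\begin{cases}\Big(q,\ (p-1)\displaystyle\min_{y\in Y_0}\|y/p\|_q^q\Big),&Y_0\ne\emptyset,\\[3mm] \Big(2,\ \displaystyle\min_{y\in Y}\sum_{j\in J}\frac{|r_j|^{2-p}\,y_j^2}{2p(p-1)}\Big),&Y_0=\emptyset,\end{cases} \tag{17}$$

with $0^0=1$. Both minima are attained and positive. In the first case this holds because $0\notin Y$. In the second, $\{y_J:y\in Y\}$ is a closed polyhedron that does not contain $0$.

**Theorem 4.** *Let $1<p\le2$, $\epsilon\le\epsilon_0$ and $f^*>0$. Every solution of (8) satisfies*

$$\lambda(t)\sim\begin{cases}\big((\nu^2-1)Kt\big)^{1/(\nu+1)},&\epsilon=\epsilon_0,\\ (\epsilon_0-\epsilon)\,t,&\epsilon<\epsilon_0,\end{cases}$$

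*and*

$$f^*-\|x(t)\|_1\sim\nu K\lambda(t)^{1-\nu},\qquad\|x(t)-x_\infty\|\asymp d(x(t))\asymp\lambda(t)^{1-\nu}.$$

**Proof.** We compare $x(t)$ with the path $X_\omega$. The idea of tracking a path of finite length goes back to Attouch and Cominetti (1996).

*Step 1: the path.* Let $\tau(\omega)$ and $E(\omega)$ be the values of $f$ and $h-\epsilon_0$ on $X_\omega$. Comparing minimizers for two values of $\omega$ shows that $\tau$ is nondecreasing and $E$ is nonincreasing. Both are continuous, since the sets $X_\omega$ are uniformly bounded and limits of minimizers are minimizers. Also $E>0$, because $\chi>0$.

Proposition 1 in the Appendix shows that $\chi(\omega)\sim K\omega^{1-\nu}$. For every $x$ and $|\sigma|<1$, the definition of $\chi$ gives

$$\sigma\omega\big(h(x)-\epsilon_0\big)\ge\chi(\omega)-\chi((1+\sigma)\omega)-\big(F_\omega(x)-\min F_\omega\big). \tag{18}$$

Take $x\in X_\omega$ and multiply by $\omega^{\nu-1}$. As $\omega\to\infty$, the right side tends to $K(1-(1+\sigma)^{1-\nu})$. Dividing by $\sigma$ and letting $\sigma\to0$ from both sides gives $E(\omega)\sim(\nu-1)K\omega^{-\nu}$. Hence

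$$f^*-\tau(\omega)=\chi(\omega)+\omega E(\omega)\sim\nu K\omega^{1-\nu}. \tag{19}$$

*Step 2: tracking.* By the proof of Theorem 2, $x$ is bounded and $\lambda\to\infty$. For large $t$ we therefore have $\lambda\ge1$ and $\dot\lambda=\hat g\in[0,C]$. Define $\omega(t)$ by

$$\omega-E(\omega)=\lambda(t)+\epsilon_0-\epsilon .$$

Since $E$ is continuous, bounded and nonincreasing, this equation has a unique root. Moreover, $\omega(t)$ and $E(\omega(t))$ are monotone and Lipschitz, and $0\le\omega-\lambda\le C$. By (6), $\bar\tau(t)=\tau(\omega(t))=V(\epsilon_0+E(\omega(t)))$ is locally Lipschitz and nondecreasing.

Put

$$\Delta=\operatorname{dist}(x,X_\omega),\qquad G=F_\omega(x)-\min F_\omega,\qquad\beta=\omega^{1-\nu}.$$

For $a\in X_\omega$ we have $w-\omega=\hat h(x,\mu)-h(a)$. Thus $w(h(a)-\hat h)\le\omega(h(a)-\hat h)$, and the right side of (9) is at most $-G+\eta$.

By Lemma 2, $\Delta$ is locally Lipschitz. If $a\in X_{\omega(t)}$ is nearest to $x(t)$, then for $t'>t$,

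$$\Delta(t')\le\|x(t')-a\|+\kappa\big(\bar\tau(t')-\bar\tau(t)\big).$$

Consequently, almost everywhere,

$$\tfrac14\tfrac d{dt}\Delta^2\le-G+\tfrac\kappa2\Delta\,\dot{\bar\tau}+\eta. \tag{20}$$

Lemma 3(1) gives $G\ge c\Delta^2$. Put $\Gamma=(\Delta^2+C_1e^{-t})^{1/2}$, with $C_1$ so large that $8\eta\le C_1e^{-t}$. Then (20) gives $\dot\Gamma\le-c\Gamma+\kappa\dot{\bar\tau}$.

Since $\omega(t)$ is Lipschitz and tends to infinity, $\beta(t+1)/\beta(t)\to1$. By (19), $\bar\tau(t+1)-\bar\tau(t)=o(\beta(t))$. Therefore

$$\frac{\Gamma(t+1)}{\beta(t+1)}\le\big(e^{-c}+o(1)\big)\frac{\Gamma(t)}{\beta(t)}+o(1),$$

and so $\Gamma=o(\beta)$. Integrating (20) and using $\beta\ge ct^{1-\nu}$, we obtain

$$\Delta(t)=o(\beta(t)),\qquad\int_t^{t+1}G=o(\beta(t)). \tag{21}$$

*Step 3: the asymptotics.* By (19) and (21), $f^*-f(x)\sim\nu K\beta$. Hence $d(x)\ge(f^*-f(x))/\sqrt n\ge c\beta$. Lemma 2 gives $d(x)\le\Delta+\kappa(f^*-\bar\tau)\le C\beta$. Since $\beta$ is nonincreasing, Lemma 4 gives $\|x-x_\infty\|\le C\beta$. As $\omega\sim\lambda$, this proves the assertions about $x$.

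If $\epsilon<\epsilon_0$, then $\dot\lambda=\hat g\to\epsilon_0-\epsilon$.

If $\epsilon=\epsilon_0$, apply (18) along the trajectory, multiply by $\omega^{\nu-1}$ and integrate over $[t,t+1]$. By (21), the contribution of $G$ tends to zero. The argument of Step 1 gives

$$\int_t^{t+1}\omega^\nu\big(h(x)-\epsilon_0\big)\to(\nu-1)K .$$

Since $\dot\lambda=h(x)-\epsilon_0+O(\mu)$ and $\lambda\sim\omega$, it follows that $\lambda(t+1)^{\nu+1}-\lambda(t)^{\nu+1}\to(\nu^2-1)K$. Summing these increments completes the proof. □

**Remark 1.** For $\epsilon=\epsilon_0$, Theorem 4 gives $\chi(w(t))\asymp t^{-(\nu-1)/(\nu+1)}$, which is not integrable. The condition of Attouch and Czarnecki (2010), for the penalty $h-\epsilon_0$ with weight $w$, would make it integrable. Their condition therefore fails on every such trajectory.

**Remark 2.** Theorem 4 also limits the SNN under the Slater condition. Fix $A$, $b$, $1<p\le2$ and the initial point, with $V(\epsilon_0)>0$. For each $t$, the state $x(t)$ depends continuously on $\epsilon$. By Lemma 2 and the continuity of $V$, so does $X^*$. Letting $\epsilon\downarrow\epsilon_0$ gives, for large $t$,

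$$\sup_{\epsilon>\epsilon_0}d(x(t))\ge c\,t^{-(\nu-1)/(\nu+1)} .$$

Thus (8) admits no exponential bound that is uniform in the noise level.

The slow variable in Theorem 4 is the multiplier. We now remove it and tie the penalty gain to the smoothing parameter:

$$\dot x=-2\nabla\hat f(x,\mu)-2\mu^{-3/4}[\hat g(x,\mu)]^+\nabla\hat g(x,\mu),\qquad\mu=e^{-2t}. \tag{22}$$

Quadratic penalty networks are classical (Kennedy & Chua, 1988). The content of the next theorem is the uniform rate.

**Theorem 5.** *Let $1\le p\le2$. There are $C,\gamma>0$, depending only on $A$ and $p$, with the following property. For every $\epsilon\ge0$ and all $b,x(0)$ with $\|b\|,\|x(0)\|\le1$, network (22) has a unique global solution, and there is $x_\infty\in X^*$ such that*

$$\|x(t)-x_\infty\|\le Ce^{-\gamma t}\qquad(t\ge0).$$

*For general data, take $R>0$ with $\|b\|,\|x(0)\|\le R$ and run (22) on $(b/R,\ \epsilon/R^p,\ x(0)/R)$. Its output, multiplied by $R$, converges to a point of the original set $X^*$ with error at most $CRe^{-\gamma t}$.*

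**Proof.** All constants in this proof depend only on $A$ and $p$. Network (22) is $\dot x=-2\nabla\Phi$ for the convex function $\Phi=\hat f+\frac12\mu^{-3/4}([\hat g]^+)^2$. Its vector field is locally Lipschitz.

Let $s_0=\bar\epsilon-\epsilon$. Then $0\le s_0\le\epsilon_0\le\|b\|_p^p\le C$. For $a\in X^*$, (3) gives

$$[\hat g(a,\mu)]^+\le s_0+m\mu^p,\qquad[\hat g(x,\mu)]^+\ge s_0+\phi(x).$$

Since $\mu\le1$ and $p\ge1$, convexity yields

$$\tfrac14\tfrac d{dt}\|x-a\|^2\le\Phi(a)-\Phi(x)\le f^*-f(x)-\tfrac12\mu^{-3/4}\phi(x)^2+C\mu^{1/4}.$$

The right side is at most $C-\|x-a\|$. So the solution is global and $\|x(t)\|\le C$. Lemma 3(3) now gives

$$\tfrac14\tfrac d{dt}\|x-a\|^2\le-c\,d(x)^2+C\sqrt{\phi(x)}-\tfrac12\mu^{-3/4}\phi(x)^2+C\mu^{1/4}.$$

Substituting $\phi=\mu^{1/2}s$ shows that the two middle terms sum to at most $\mu^{1/4}\max_{s\ge0}(C\sqrt s-s^2/2)$. Since $\mu^{1/4}=e^{-t/2}$, Lemma 5 applies with $t_0=0$. The last statement follows from the homogeneity of (1). □

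## 5. Examples

**Example 1 (the exponent in Theorem 3(3) is sharp).** Let $1<p<2$, and let $\mu_0>0$ be arbitrary. For $\delta>0$ take

$$A=(1,1)^T,\qquad b=(1,\,1+2\delta)^T,\qquad\epsilon=(2\delta)^p .$$

Put $P=p(2\delta)^{p-1}$ and $k=p/(2P^2)$. Choose $\delta$ so small that $2P^4\delta^{4-2p}<p^2(p-1)$.

The Slater condition holds, since $\epsilon_0=2\delta^p<\epsilon$. Also $Z=\{(1,1/P)\}$. Write $u=x-1$ and $\ell=\lambda-1/P$. Along (8),

$$\dot\ell\ge g\ge\max\{-Pu,-\epsilon\}.$$

The region $u\le\delta$ is invariant, because $\nabla\hat h=0$ and $\nabla\hat f>0$ at $u=\delta$.

Let $\psi$ solve $\dot\psi=-P(\psi/k)^{q-1}$ with $\psi(0)=k\delta^{p-1}$. Then $\psi(t)\asymp t^{-1/(q-2)}$. Choose $t_0$ such that $\mu(t)<(\psi(t-t_0)/k)^{q-1}$ for all $t\ge t_0$. Take any initial point with $u(0)<\delta$ and $\ell(0)>k\delta^{p-1}+\epsilon t_0$.

We claim that $\ell>k([u]^+)^{p-1}$ for all $t\ge t_0$. This holds at $t_0$. As long as it holds, $\dot\ell\ge-P(\ell/k)^{q-1}$, and so $\ell(t)\ge\psi(t-t_0)$.

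At a first time of equality we would therefore have $\mu<u\le\delta$, so no smoothing is active. At that time $0\le w\le\lambda$ and $pu^{p-1}-P\le h'(x)\le0$. Hence

$$\dot u=-2\big(1+wh'(x)\big)\le-2\Big(\frac{pu^{p-1}}P-P\ell\Big)=-\frac{pu^{p-1}}P .$$

By the choice of $\delta$,

$$\tfrac d{dt}\big(\ell-ku^{p-1}\big)\ge-Pu+\frac{p^2(p-1)}{2P^3}u^{2p-3}>0 .$$

This is impossible at a first time of equality, and the claim follows.

By Theorem 2, $\ell\to0$. Thus $ct^{-1/(q-2)}\le\ell(t)\le P\int_t^\infty|u|$ for large $t$. Since $1+1/(q-2)=1/(2-p)$, we conclude that

$$\limsup_{t\to\infty}t^{1/(2-p)}|x(t)-1|>0$$

on an open set of initial points. Appending zero columns to $A$ gives examples with $m<n$.

**Example 2 (noise-free reconstruction).** Let $1<p\le2$, $\epsilon=0$ and $0\ne b\in\operatorname{range}A$. Then $r=0$, $\nu=q$ and $K=(p-1)\min_{y\in Y}\|y/p\|_q^q$. By Theorem 4, every trajectory of (8) satisfies

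$$f^*-\|x(t)\|_1\sim qK\big((q^2-1)Kt\big)^{-1/(2p-1)} .$$

For $p=2$ the error has exact order $t^{-1/3}$, however small the restricted isometry constants of $A$ are. Network (22) solves the same problem exponentially.

**Example 3 (both cases of (17) occur).** Let $1<p<2$. For $A=(1,1)^T$ and $b=(1,3)^T$, we have $\epsilon_0=2$. If $\epsilon\le\epsilon_0$, then $r=(1,-1)^T$ and $Y_0=\emptyset$, so $\nu=2$.

For $A=(1,0)^T$ and $b=(1,1)^T$, we have $\epsilon_0=1$. If $\epsilon\le\epsilon_0$, then $r=(0,-1)^T$ and $Y_0=\{(1,0)^T\}$, so $\nu=q$. Taking $\epsilon=\epsilon_0$ or $\epsilon<\epsilon_0$ realizes all four orders listed in Section 1.

## 6. Circuit implementation

Zhao et al. (2020, Section 6) describe circuit blocks for $\nabla\hat f$, $\hat g$, $\nabla\hat g$ and $[\cdot]^+$. Network (22) uses the same blocks. It needs no integrator for $\lambda$, and it needs one variable gain $\mu^{-3/4}$.

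This gain is unbounded, but it grows more slowly than the gain $1/\mu$ already present in $\nabla\hat f$. The coefficient of $\nabla\hat f$ is the same constant as in (8), so the improvement does not come from rescaling time. If the circuit is stopped when $\mu$ reaches a value $\mu_{\min}$, Theorem 5 bounds the error by $CR\mu_{\min}^{\gamma/2}$ for every $\epsilon\ge0$.

## 7. Conclusions

The SNN (8) converges to a point of $X^*$ for all data and all $p\ge1$. For $1\le p\le2$, we obtained exponential or sharp worst-case polynomial bounds under the Slater condition. Without that condition, convergence is exponential if $p=1$ or $f^*=0$, and otherwise has the exact polynomial order of Theorem 4. For the same range of $p$, network (22) converges exponentially at a rate independent of the noise level.

The results concern continuous time, and their constants depend on $A$ and are not claimed to be dimension-free. Rates for $p>2$, the nonconvex range $p<1$ and the effect of discretization are not treated here.

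## Appendix

**Proposition 1.** *Let $1<p\le2$, $\epsilon\le\epsilon_0$ and $f^*>0$. Then $\omega^{\nu-1}\chi(\omega)\to K$ as $\omega\to\infty$.*

**Proof.** Let $c_j$ be the derivative of $|\cdot|^p$ at $r_j$, and put $B_j(s)=|r_j+s|^p-|r_j|^p-c_js$. Since $\nabla h(x^*)=0$, we have $h(x)-\epsilon_0=\sum_jB_j((Ax-Ax^*)_j)$. Fenchel duality gives

$$\chi(\omega)=\min_{\|A^Ty\|_\infty\le1}\Big\{\big(f^*-\langle y,Ax^*\rangle\big)+\omega\sum_jB_j^*(-y_j/\omega)\Big\}, \tag{23}$$

where

$$B_j^*(s)=(p-1)\big|(c_j+s)/p\big|^q-(p-1)|c_j/p|^q-r_js .$$

The first bracket in (23) and all the terms $B_j^*$ are nonnegative.

For $j\notin J$ we have $q>2$ and $B_j^*(s)=(p-1)|s/p|^q$. For $j\in J$,

$$B_j^*(s)\sim k_js^2\quad(s\to0),\qquad k_j=\frac{|r_j|^{2-p}}{2p(p-1)} .$$

For $j\in J$ we also have $B_j^*(s)\ge cs^2$ on $\mathbb R$, because $B_j^*$ is positive away from $0$ and $q\ge2$.

Inserting a minimizer from (17) into (23) gives $\limsup\omega^{\nu-1}\chi(\omega)\le K$.

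For the reverse bound, let $y^\omega$ attain (23). The upper bound shows that $f^*-\langle y^\omega,Ax^*\rangle\to0$ and that $\omega^\nu B_j^*(-y_j^\omega/\omega)\le C$ for large $\omega$. By (F1), $\operatorname{dist}(y^\omega,Y)\to0$.

If $Y_0=\emptyset$, then $\nu=2$ and $y^\omega_J$ is bounded. Hence

$$\omega\chi(\omega)\ge\sum_{j\in J}k_j(y_j^\omega)^2-o(1)\ge K-o(1).$$

If $Y_0\ne\emptyset$, then $\nu=q>2$. So $y^\omega$ is bounded and $y_J^\omega\to0$, and every cluster point of $y^\omega$ lies in $Y_0$. Hence

$$\omega^{q-1}\chi(\omega)\ge(p-1)\sum_{j\notin J}|y_j^\omega/p|^q\ge K-o(1).\qquad\square$$
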